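\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}

\title{Multiple equilibria in two-queue polling systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study selfish routing in an exhaustive two-queue polling system with Poisson arrivals, identical exponential service times, zero switch-over times and load $\rho<1$. A customer observes both queues and pays $c$ per time unit in the queue being served and $d$ in the other one. Adan, Kulkarni, Lee and Lefeber constructed a Nash equilibrium of this game by an iterative algorithm. We show that their existence theorem cannot be strengthened to uniqueness, and that the failure depends on the arithmetic of $\theta=d/(c(1-\rho))$. Let $0<\theta<1$, and count symmetric stationary equilibria with ties resolved in favor of the unserved queue. For rational $\theta$ there are one or two, according to an explicit criterion, and the fraction of loads near one with two equilibria tends to $\theta/(2-\theta)$. For Lebesgue almost every $\theta$ the equilibrium is unique at every load. Yet for Baire generic $\theta$ there are at least two strict equilibria at a dense set of loads. We also give an example in which the iterative algorithm needs exponentially many steps, in the number of digits of $d$, to find the right decision in one fixed state.\\

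\noindent
{\it Keywords:} Customer routing; Hecke--Mahler series; multiple equilibria; Nash equilibrium; polling system; switching curve.\\

\noindent{\it 2020 Mathematics subject classification:} Primary 60K25; Secondary 90B22, 91A15.
\end{abstract}

\section{Introduction}

In a polling system one server attends to several queues in turn. Such systems model production lines, traffic lights and communication protocols; see Takagi~\cite{T86} and the survey by Boon et al.~\cite{BM11}. Most of this literature takes the arrival streams as given. Boon et al.~\cite{BW10} let the arrival rates depend on the position of the server, and Sun et al.~\cite{SLY25} study a fluid model in which customers decide whether to join.

The closest work to ours is by Adan, Kulkarni, Lee and Lefeber~\cite{AKLL}. In their model each customer chooses between the busy queue, where waiting costs $c$ per time unit, and the idle queue, where it costs $d$. For customers who see both queue lengths, they give an iterative algorithm and prove that it converges to a Nash equilibrium. They show that this equilibrium is a switching curve, and that it selects the busy queue whenever that queue is not the longer one. Three questions remain: where the curve lies, whether there are other equilibria, and how many iterations the algorithm needs. We know of no later work that answers them.

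Both uniqueness and multiplicity occur in other observable queues. Altman and Shimkin~\cite{AS98} prove uniqueness for processor sharing. Multiple threshold equilibria arise when customers gain by following the crowd, as in Hassin and Haviv~\cite{HH97} and Burnetas and Dimitrakopoulos~\cite{BD17}. The polling game is also of this type, but it has a special feature. The best choice of a customer who finds $j$ others in the idle queue depends only on the behavior of customers who find more than $j$ there. So no finite set of decisions can sustain itself. Apart from ties, a second equilibrium needs an infinite chain of states, each of which tips the decision in the one before. Whether such a chain exists depends on how the switching curve passes through the integer lattice.

The relevant cost ratio is $\theta=d/(c(1-\rho))$, and the case $\theta\ge 1$ turns out to be simple. As in \cite{AKLL}, we call a symmetric stationary equilibrium {\em individually optimal} if it resolves ties in favor of the idle queue. Our results for $0<\theta<1$ are as follows.

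\begin{enumerate}
\item[i.] {\em Switching Curve.} Every symmetric stationary equilibrium is a switching curve within a bounded distance of an explicit line with slope $1-\theta$. At each load there is only one such equilibrium, except for at most countably many values of $d/c$.
\item[ii.] {\em Rational Cost Ratio.} There are one or two individually optimal policies, and we determine which case holds. For every rational $\theta$ there are two on infinitely many intervals of loads. For example, if $\rho=4/5$, $c=10$ and $d=1$, two strict equilibria disagree in infinitely many states.
\item[iii.] {\em Number of Iterations.} If $d$ is raised to $1+\varepsilon$ in this example, the algorithm of \cite{AKLL} gives the wrong decision in a fixed state during its first $1/(1000\varepsilon)-13$ iterations.
\item[iv.] {\em Irrational Cost Ratio.} For almost every $\theta$ the individually optimal policy is unique at all loads. This does not extend to all irrational $\theta$: for Baire generic $\theta$ there are at least two strict equilibria at a dense set of loads.
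\end{enumerate}

Two of our tools are borrowed. The construction of extremal equilibria is the standard one for supermodular games, see Topkis~\cite{T79} and Milgrom and Roberts~\cite{MR90}. Comparing an equilibrium boundary with a translate is the idea of Frankel and Pauzner~\cite{FP00}, who obtain uniqueness in a game with a continuous state space. The intercept of our line is a Hecke--Mahler series. Such series, with their jumps at the rationals, are known from contracted rotations, see Laurent and Nogueira~\cite{LN18}.

Section~\ref{sec:mod} describes the model. Section~\ref{sec:eq} locates all equilibria. The rational case and the lower bound for the algorithm are in Section~\ref{sec:rat}, and the irrational case is in Section~\ref{sec:irr}. Section~\ref{sec:num} revisits the numerical example of \cite{AKLL} and lists open questions.

\section{Polling Model}
\label{sec:mod}

We use the complete information model of \cite[Section 5.2]{AKLL}. Arrivals are Poisson with rate $\lambda$, service times are exponential with rate $\mu$, and $\rho=\lambda/\mu\in(0,1)$. The server works at one queue, in order of arrival, until that queue is empty, and then moves instantly to the other. In state $x=(i,j)$, with $i\ge1$ and $j\ge0$, the busy queue holds $i$ customers and the idle queue holds $j$. The states with a given $j$ form {\em row} $j$. A statement holds {\em in high rows} if it holds in all but finitely many rows. For costs $c,d>0$ we put
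\[
\theta=\frac{d}{c(1-\rho)},\qquad \sigma=1-\theta,\qquad u(i,j)=j-\sigma i .
\]

A {\em policy} $s$ gives the probability $s(i,j)$ that a customer who finds state $(i,j)$ joins the idle queue. It is {\em pure} if it takes only the values $0$ and $1$. Suppose that the system starts in $(i,j)$ and everyone uses $s$. Let $\tau_s(i,j)$ be the expected time until the busy queue empties, and let $N_s(i,j)$ be the expected number of customers who join the idle queue during that time. Since $\tau_s(i,j)\le i/(\mu-\lambda)$ is finite, optional stopping gives
\begin{equation}\label{eq:wald}
(\mu-\lambda)\tau_s(i,j)=i-N_s(i,j).
\end{equation}
In particular $0\le N_s(i,j)<i$. The function $N_s$ depends on $\lambda$ and $\mu$ only through $\rho$.

A customer who finds $(i,j)$ expects to pay $ci/\mu$ in the busy queue and $d\tau_s(i,j+1)+cj/\mu$ in the idle queue. By \eqref{eq:wald}, her gain from choosing the idle queue is $c/\mu$ times
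\begin{equation}\label{eq:D}
D_s(i,j)=i-j-\theta\bigl(i-N_s(i,j+1)\bigr)=\theta N_s(i,j+1)-u(i,j).
\end{equation}
So the game has two parameters, $\rho$ and $\theta$, which we vary independently. We show them as subscripts or arguments when needed.

A policy is an {\em equilibrium} if $s=1$ where $D_s>0$ and $s=0$ where $D_s<0$. A state with $D_s=0$ is a {\em tie}, and an equilibrium without ties is {\em strict}. A policy is {\em individually optimal} if $s=\one\{D_s\ge0\}$, which is the definition in \cite{AKLL}. Strict equilibria are individually optimal.

The values of $D_s$ in row $j$ depend only on $s$ in the rows above $j$. Hence an individually optimal policy is determined by its values in high rows. Conversely, a policy with $s=\one\{D_s\ge0\}$ in high rows can be made individually optimal by redefining the remaining rows from the top down.

We begin with some comparisons that hold for arbitrary policies.

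\begin{lemma}\label{lem:comp}
\begin{enumerate}
\item[i.] Let $a\ge0$ and $b\ge-j$ be integers. If $s(k,l)\le s'(k+a,l+b)$ for all $k\ge1$ and $l\ge j$, then $N_s(i,j)\le N_{s'}(i+a,j+b)$.
\item[ii.] We have $\tau_s(i,j+1)\le\tau_s(i+1,j)$. If $s(k,j)=s(k,j+1)=0$ for all $k\le i$, then
\[ N_s(i+1,j)\le 1+N_s(i,j+1)-(1-\rho)^2 . \]
\item[iii.] $N_s(i,j)$ is jointly continuous in $\rho$ and $s$, with pointwise convergence of policies.
\end{enumerate}
\end{lemma}

\begin{proof}
Run two systems with the same total population, the same arrival and departure epochs, and the same uniform variables for the decisions. Let them use $s$ and $s'$, where $s\le s'$ in the rows they can visit, and let their busy queues have lengths $X$ and $X'$. If $X'\le X$ initially, this remains true until $X'=0$. Indeed, an arrival reduces $X-X'$ by at most one, and when $X=X'$ the two states coincide and $s\le s'$ applies.

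i. For $a=b=0$ the coupling gives $\tau_{s'}(i,j)\le\tau_s(i,j)$, and we use \eqref{eq:wald}. In general, apply this case to $s''(k,l)=s'(k+a,l+b)$. The number $N_{s''}(i,j)$ counts the customers sent to the idle queue by $s'$, starting from $(i+a,j+b)$, until the busy queue first has length $a$. This is at most $N_{s'}(i+a,j+b)$.

ii. The coupling from $(i+1,j)$ and $(i,j+1)$ gives the first claim. With probability $1-\rho$ the arrival process never gets ahead of the Poisson process of service completions. Under the extra assumption, all arrivals then join the busy queue in both systems until $X'=0$. So with probability at least $1-\rho$ we have $X\ge1$ at that moment. Thus $\tau_s(i+1,j)-\tau_s(i,j+1)\ge(1-\rho)/\mu$, and \eqref{eq:wald} gives the second claim.

iii. Write $N_s(i,j)$ as the sum over $n$ of the probability that the $n$th event precedes the emptying of the busy queue and is an arrival to the idle queue. Each term is a continuous function of $\rho$ and finitely many values of $s$. It is at most the probability that an $M/M/1$ queue started at $i$ is still non-empty throughout the first $n-1$ events. This decays geometrically, locally uniformly in $\rho$.
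\end{proof}

A {\em threshold policy} has the form $s(i,j)=\one\{i\ge k_j\}$, with finite integers $1\le k_0\le k_1\le\cdots$. For such policies $N_s$ can be expressed in the gambler's ruin probabilities
\[
P(i,k)=\rho^{k+1-i}\,\frac{1-\rho^i}{1-\rho^{k+1}},\qquad 1\le i\le k .
\]

\begin{lemma}\label{lem:series}
For a threshold policy and $i\le k_{j+1}$,
\begin{equation}\label{eq:series}
N_s(i,j+1)=\sum_{m=1}^\infty\pi_m,\qquad
\pi_m=P(i,k_{j+1})\prod_{l=1}^{m-1}P(k_{j+l},k_{j+l+1}).
\end{equation}
Each $\pi_m$ is strictly increasing in $\rho$, and $\pi_m<\rho^{m+k_{j+m}-i}\le\rho^m$. If $i<k_{j+1}<\cdots<k_{j+m}$, then also $\pi_m\ge(1-\rho^i)^2\rho^{m+k_{j+m}-i}$.
\end{lemma}

\begin{proof}
From $(i,j+1)$ the busy queue moves as an $M/M/1$ queue until it empties or an arrival finds $k_{j+1}$ customers there. The second event has probability $P(i,k_{j+1})$ and leads to $(k_{j+1},j+2)$. Repeating this shows that $\pi_m$ is the probability that at least $m$ customers join the idle queue.

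With $r=1/\rho$ we have $P(i,k)=(1+\cdots+r^{i-1})/(1+\cdots+r^k)$, which is strictly decreasing in $r$. The upper bound follows from $P(i,k)<\rho^{k+1-i}$. For the lower bound, cancel each numerator $1-\rho^{k_{j+l+1}}$, $1\le l\le m-2$, against the denominator $1-\rho^{k_{j+l}+1}$, which is no larger. At most two numerators remain, and both are at least $1-\rho^i$.
\end{proof}

\section{Equilibrium Policies}
\label{sec:eq}

\subsection{Extremal Equilibria}

The idle queue becomes more attractive when other customers use it more. This yields a smallest and a largest equilibrium.

\begin{lemma}\label{lem:ext}
\begin{enumerate}
\item[i.] There are equilibria $s^-=\one\{D_{s^-}>0\}$ and $s^+=\one\{D_{s^+}\ge0\}$ such that $s^-\le s\le s^+$ for every equilibrium $s$.
\item[ii.] For each state $x$, the sets of parameters $(\rho,\theta)$ with $s^+(x)=1$ and with $s^-(x)=0$ are both closed in $(0,1)\times(0,\infty)$.
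\item[iii.] If $\theta<1$, then $s^-$ and $s^+$ are threshold policies.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:comp}(i), the maps $T^+s=\one\{D_s\ge0\}$ and $T^-s=\one\{D_s>0\}$ preserve order. So the iterates of $T^+$ from $s\equiv1$ decrease to a limit $s^+$, and those of $T^-$ from $s\equiv0$ increase to a limit $s^-$. By Lemma~\ref{lem:comp}(iii), the corresponding gains decrease to $D_{s^+}$ and increase to $D_{s^-}$. Hence $T^\pm s^\pm=s^\pm$. Every equilibrium satisfies $T^-s\le s\le T^+s$, and induction gives $s^-\le s\le s^+$.

For (ii), take a convergent sequence of parameters and a subsequence along which $s^+$ (or $s^-$) converges pointwise. The limit is an equilibrium by Lemma~\ref{lem:comp}(iii), and (i) applies.

For (iii), let $s$ be non-decreasing in $i$ and non-increasing in $j$. Lemma~\ref{lem:comp}(i) with $(a,b)=(1,0)$ and $(0,-1)$ shows that $N_s$ has the same property, and then so do $D_s$ and $T^\pm s$. The property passes to the limits. The thresholds are finite because $D_s>0$ wherever $u<0$.
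\end{proof}

We call a state $x$ {\em disputed} if $s^-(x)=0$ and $s^+(x)=1$. A tie of any equilibrium is disputed, since $D_{s^-}\le D_s\le D_{s^+}$. We first dispose of large cost ratios.

\begin{theorem}\label{th:large}
If $\theta>1$, the only equilibrium is $s\equiv0$. If $\theta=1$, the equilibria are the policies that vanish in all rows $j\ge1$, and exactly one of them is individually optimal.
\end{theorem}

\begin{proof}
Suppose $s^+=1$ somewhere in row $n$. Among the states with $s^+=1$ in rows $j\ge n$, choose $(i,j)$ with the smallest $i$. Comparison with the policy whose thresholds all equal $i$ gives $N_{s^+}(i,j+1)\le\rho/(1-\rho)$. As $\sigma\le0$, we get $n\le j\le u(i,j)\le\theta\rho/(1-\rho)$. So, unless $s^+\equiv0$, there is a highest row containing a state with $s^+=1$. In that state $0\le D_{s^+}=-u$, which forces $\theta=1$ and $j=0$. Conversely, if $\theta=1$ and $s$ vanishes in all rows $j\ge1$, then $D_s(i,j)=-j$.
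\end{proof}

In the rest of the paper $0<\theta<1$.

\subsection{Switching Curve}

Define
\begin{equation}\label{eq:H}
H^+=\sum_{m=1}^\infty\rho^{\,m+\lceil m/\sigma\rceil},\qquad
H^-=\sum_{m=1}^\infty\rho^{\,m+\lfloor m/\sigma\rfloor+1}.
\end{equation}
If $\theta$ is irrational, then $H^+=H^-$. If $\sigma=p/q$ in lowest terms, the two series differ only in the terms with $p\mid m$, and
\begin{equation}\label{eq:gap}
H^+-H^-=\frac{\rho^{p+q}}{1+\rho+\cdots+\rho^{p+q-1}}<\min\Bigl(\rho^{p+q},\frac1{p+q}\Bigr).
\end{equation}
For $|\eta|<1$ let $H_\eta=\sum_{m\ge1}\rho^{\,m+\lceil(m-\eta)/\sigma\rceil}$. Then $H_0=H^+$. By dominated convergence, $H_\eta\to H^+$ as $\eta\downarrow0$ and $H_\eta\to H^-$ as $\eta\uparrow0$. In the rational case $H_{-1/q}=H^-$.

\begin{lemma}\label{lem:half}
Let $x=(i,j)$ and $|\eta|<1$.
\begin{enumerate}
\item[i.] If $s\le\one\{u\le u(x)+\eta\}$ in the rows above $j$, then $N_s(i,j+1)<H_\eta$.
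\item[ii.] If $s\ge\one\{u\le u(x)+\eta\}$ in the rows above $j$, then $N_s(i,j+1)\ge(1-\rho^i)^2H_\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The policy $\one\{u\le u(x)+\eta\}$ has thresholds $k_{j+m}=i+\lceil(m-\eta)/\sigma\rceil$ for $m\ge1$. They exceed $i$ and increase strictly. Now apply Lemmas~\ref{lem:comp}(i) and~\ref{lem:series}.
\end{proof}

These bounds determine every equilibrium outside a narrow strip.

\begin{theorem}\label{th:env} {\bf (Location of the Equilibria)}
Every equilibrium $s$ satisfies
\begin{align*}
s(i,j)&=0\quad\text{if }\; j\ge\sigma i+\theta H^+,\\
s(i,j)&=1\quad\text{if }\; j<\sigma i+\theta(1-\rho^i)^2H^-.
\end{align*}
\end{theorem}

\begin{proof}
It suffices to prove the first statement for $s^+$ and the second for $s^-$.

Let $k_j$ be the thresholds of $s^+$ and put $\gamma=\sup\{u(x):s^+(x)=1\}$. By Lemma~\ref{lem:series}, $u(k_j,j)\le\theta N_{s^+}(k_j,j+1)\le\theta\rho/(1-\rho)$, so $\gamma$ is finite. If $s^+(x)=1$ and $\eta=\gamma-u(x)<1$, then Lemma~\ref{lem:half}(i) gives $u(x)<\theta H_\eta$. If the supremum is attained, we take $\eta=0$ and get $\gamma<\theta H^+$. Otherwise we let $\eta\downarrow0$ and get $\gamma\le\theta H^+$. In both cases $u<\theta H^+$ wherever $s^+=1$.

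Next let $\gamma_n=\inf\{u(i,j):s^-(i,j)=0,\ j\ge n\}$. This sequence is non-negative and non-decreasing, and by the first part it is at most $\theta H^++1$. Call its limit $\gamma_\infty$, and fix $\eta\in(0,1)$. In high rows, $s^-=1$ wherever $u\le\gamma_\infty-\eta/2$. On the other hand, there are states $x=(i,j)$ with $s^-(x)=0$ and $u(x)<\gamma_\infty+\eta/2$ for which $j$, and hence $i$, is arbitrarily large. For these, Lemma~\ref{lem:half}(ii) gives
\[
\gamma_\infty+\eta/2>u(x)\ge\theta N_{s^-}(i,j+1)\ge\theta(1-\rho^i)^2H_{-\eta}.
\]
Letting $i\to\infty$ and then $\eta\downarrow0$, we obtain $\gamma_\infty\ge\theta H^-$.

Now suppose that $x=(i,j)$ has $s^-(x)=0$ and $u(x)<\theta(1-\rho^i)^2H^-$. Then $u(x)<\gamma_\infty$, so the states with $s^-=0$ and $u\le u(x)$ lie in finitely many rows. Let $x'=(i',j')$ be one in the highest such row. From $j'\ge j$ and $u(x')\le u(x)$ we get $i'\ge i$. Lemma~\ref{lem:half}(ii) applies to $x'$ with $\eta=0$ and yields $u(x')\ge\theta(1-\rho^{i'})^2H^+>u(x)$, a contradiction.
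\end{proof}

By \eqref{eq:D} we have $D_s(i,j)<i-j$. Together with Theorem~\ref{th:env} this shows that
\begin{equation}\label{eq:disp}
\sigma i<j<i\quad\text{for every disputed state }(i,j).
\end{equation}
Theorem~\ref{th:env} also provides a starting point for downward induction on the rows, which gives two further comparisons.

\begin{theorem}\label{th:struct} {\bf (Structure and Generic Uniqueness)}
\begin{enumerate}
\item[i.] If $s^+(i,j)=1$, then $s^-(i+1,j)=1$ and, for $j\ge1$, $s^-(i,j-1)=1$. Hence every equilibrium is non-decreasing in $i$ and non-increasing in $j$, and each row has at most one disputed state. Every pure equilibrium is a threshold policy with $j<k_j\le j/\sigma+1$.
\item[ii.] Fix $\rho$. If $0<\theta<\theta'<1$, then $s^+_{\theta'}\le s^-_\theta$. Hence, for all but at most countably many $\theta$, there is exactly one equilibrium, pure or randomized.
\end{enumerate}
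\end{theorem}

\begin{proof}
i. Let $(a,b)$ be $(1,0)$ or $(0,-1)$. A shift by $(a,b)$ lowers $u$ by at least $\sigma$, and $\sigma>\theta(H^+-H^-)$ by \eqref{eq:gap}. Also, $s^+(i,j)=1$ implies $i>j$. So Theorem~\ref{th:env} gives $s^+(i,j)\le s^-(i+a,j+b)$ in high rows. If this inequality holds in all rows above $j$, and $j+b\ge0$, then Lemma~\ref{lem:comp}(i) gives
\[ D_{s^-}(i+a,j+b)\ge D_{s^+}(i,j)+\sigma , \]
so it holds in row $j$ as well. The bounds on $k_j$ follow from $-u(i,j)\le D_s(i,j)<i-j$.

ii. If $s^+_{\theta'}(i,j)=1$, then $j<(1-\theta')i+\theta'H^+(\rho,\theta')$. In high rows this implies $j<(1-\theta)i$, and so $s^-_\theta(i,j)=1$. Suppose the inequality holds in all rows above $j$. Then $N(i,j+1)$ is at least as large under $s^-_\theta$ as under $s^+_{\theta'}$. The first expression in \eqref{eq:D} increases in $N$ and decreases strictly in $\theta$. So the inequality holds in row $j$. It follows that each state is disputed for at most one $\theta\in(0,1)$.
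\end{proof}

\section{Rational Cost Ratio}
\label{sec:rat}

\subsection{Number of Equilibria}

Let $\sigma=p/q$ in lowest terms, and put
\[ L(i,j)=qj-pi,\qquad G^\pm=q\theta H^\pm=(q-p)H^\pm . \]
Then $qD_s(i,j)=(q-p)N_s(i,j+1)-L(i,j)$, and \eqref{eq:gap} gives $0<G^+-G^-<1$. We can now list the individually optimal policies.

\begin{theorem}\label{th:count} {\bf (Individually Optimal Policies)}
For each integer $M$ with $G^--1\le M<G^+$, exactly one individually optimal policy agrees with $\one\{L\le M\}$ outside a finite set of states. There are no others. Hence there are two individually optimal policies if $[G^-,G^+)$ contains an integer, and one otherwise.
\end{theorem}

\begin{proof}
Let $s=\one\{L\le M\}$ with $M$ as stated. If $L(i,j)\le M$, Lemma~\ref{lem:half}(ii) with $\eta=0$ gives $qD_s(i,j)\ge(1-\rho^i)^2G^+-M$, which is positive in high rows. If $L(i,j)\ge M+1$, Lemma~\ref{lem:half}(i) with $\eta=-1/q$ gives $qD_s(i,j)<G^--M-1\le0$. So exactly one individually optimal policy agrees with $s$ in high rows. Both are threshold policies, so they differ in finitely many states.

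Now let $s$ be any individually optimal policy. By Theorem~\ref{th:env}, $s=0$ where $L\ge G^+$. As $L$ is an integer, the theorem also gives $s=1$ in high rows where $L<G^-$. If $[G^-,G^+)$ contains no integer, we are done. Otherwise let $M$ be that integer. Only the states on the line $L=M$ remain, which we write as $x_n=(i_n,j_n)=x_0+n(q,p)$. We must show that $s(x_n)$ is eventually constant.

Put $\nu_n=N_s(i_n,j_n+1)$ and $\kappa=\rho^{p+q}$. Suppose $n$ is large and $s(x_{n+1})=1$. Then $(q-p)\nu_{n+1}\ge M$, and the threshold in row $j_n+m$ is $i_n+\lceil m/\sigma\rceil$ for $1\le m\le p$. The first $p$ terms of $H^+$ sum to $(1-\kappa)H^+$. So Lemma~\ref{lem:series} gives
\[
(q-p)\nu_n=(q-p)\Bigl(\sum_{m=1}^p\pi_m+\pi_p\nu_{n+1}\Bigr)\ge(1-\rho^{i_n})^2\bigl((1-\kappa)G^++\kappa M\bigr).
\]
Since $G^+>M$, the right-hand side exceeds $M$ for all large $n$, and then $s(x_n)=1$. Thus $s(x_n)$ is eventually non-increasing, and so eventually constant.
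\end{proof}

The case of two policies is not rare in heavy traffic.

\begin{theorem}\label{th:loads}
For each rational $\theta\in(0,1)$, the loads with two individually optimal policies form infinitely many disjoint intervals of positive length. The fraction of $(1-\varepsilon,1)$ that they cover tends to $\theta/(2-\theta)$ as $\varepsilon\downarrow0$.
\end{theorem}

\begin{proof}
Both $G^+$ and $G^-$ increase continuously from $0$ to $\infty$ as functions of $\rho$. For integers $M\ge1$ define $\rho_M$ and $\rho'_M$ by $G^+(\rho_M)=G^-(\rho'_M)=M$. Then $\rho_M<\rho'_M<\rho_{M+1}$, and the loads in question form the intervals $(\rho_M,\rho'_M]$.

The function $G^+$ is rational with a simple pole at $\rho=1$. So $G^+\sim C/(1-\rho)$ and $(G^+)'\sim C/(1-\rho)^2$ for some $C>0$. Hence $1-\rho_M\sim C/M$, and $(G^+)'\sim M^2/C$ uniformly on $[\rho_M,\rho_{M+1}]$. By \eqref{eq:gap},
\[
\frac{\rho'_M-\rho_M}{\rho_{M+1}-\rho_M}\sim G^+(\rho'_M)-G^-(\rho'_M)\longrightarrow\frac{q-p}{q+p}=\frac{\theta}{2-\theta}.
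\]
Since $\rho_{M+1}-\rho_M=o(1-\rho_M)$, summing over $M$ proves the claim.
\end{proof}

For $\theta=\frac12$ the first of these intervals contains $\rho=\frac45$, and both policies can be written down in full.

\begin{theorem}\label{th:ex} {\bf (Two Strict Equilibria)}
Let $\lambda=4$, $\mu=5$, $c=10$ and $d=1$. There are exactly two individually optimal policies, and both are strict equilibria:
\begin{enumerate}
\item[i.] $s^-$: join the idle queue if and only if $i\ge2j$;
\item[ii.] $s^+$: join the idle queue if and only if $i\ge2j$, or $i=2j-1$ and $j\ge7$.
\end{enumerate}
Moreover, $D_{s^+}>1/2000$ wherever $s^+=1$.
\end{theorem}

\begin{proof}
Here $\theta=\frac12$, $L=2j-i$ and $2D_s(i,j)=N_s(i,j+1)-L(i,j)$. Further, $G^+=H^+=64/61$ and $G^-=H^-=256/305$. So Theorem~\ref{th:count} gives exactly two individually optimal policies. Both listed policies lie between $\one\{L\le0\}$ and $\one\{L\le1\}$. By Lemma~\ref{lem:half}, both have $2D\ge(1-\rho)^2H^+>0.04$ where $L\le0$, and $D<0$ where $L\ge2$. For the first one, also $2D<H^--1<0$ where $L=1$.

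It remains to check the second policy on the line $L=1$. Let $\nu_j$ be the value of $N(2j-1,j+1)$ under $\one\{L\le1\}$. By \eqref{eq:series},
\[
\nu_j=P_j(1+\nu_{j+1})=P_j+P_jP_{j+1}+\cdots,\qquad P_j=\rho^3\,\frac{1-\rho^{2j-1}}{1-\rho^{2j+2}} .
\]
The $P_j$ increase with $j$, and hence so do the $\nu_j$. Direct evaluation gives $P_6<0.49$, $0.4978<P_7<0.498$ and $P_8>0.503$. Therefore
\[
1.012<\frac{P_8}{1-P_8}\le\nu_8<\frac{64}{61}<1.05,\qquad 1.001<\nu_7<1.021,\qquad \nu_6<0.991 .
\]
Under the second policy, $N(2j-1,j+1)$ equals $\nu_j$ for $j\ge7$ and is at most $\nu_j$ for $j\le6$. So $2D>0.001$ in the first case and $D<0$ in the second.

Thus both policies are strict equilibria. The larger is $s^+$, because $s^+$ is individually optimal. The smaller is $s^-$, because $s^-\ge\one\{L\le0\}$ by Theorem~\ref{th:env}.
\end{proof}

\subsection{Number of Iterations}

The algorithm of \cite{AKLL} starts from $\tau_0(i,j)=i/\mu$. At step $n$ it sets
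\begin{align*}
s_n(i,j)&=\one\{ci/\mu\ge d\tau_n(i,j+1)+cj/\mu\},\\
\tau_{n+1}(i,j)&=\frac{1+\mu\tau_n(i-1,j)+\lambda\tau_n(\delta_n(i,j))}{\lambda+\mu},
\end{align*}
where $\tau_n(0,j)=0$, and $\delta_n(i,j)$ is $(i,j+1)$ if $s_n(i,j)=1$ and $(i+1,j)$ otherwise. By \cite[Theorem 5.2]{AKLL}, $s_n$ converges pointwise to an individually optimal policy. We show that a policy which justifies its own use of the idle queue on a large region holds back the iteration for a long time.

\begin{lemma}\label{lem:alg}
Let $s$ be pure and $K\le\infty$. Suppose $D_s(i,j)\ge0$ whenever $s(i,j)=1$ and $i\le K$. Then $s_n(i,j)\ge s(i,j)$ whenever $i+n\le K$.
\end{lemma}

\begin{proof}
It suffices to show that $\tau_n(i,j)\le\tau_s(i,j)$ for $i+n\le K$. This is clear for $n=0$. Assume it for $n$, and let $i+n+1\le K$. Then $s_n(i,j)\ge s(i,j)$. Let $\delta(i,j)$ be the state after an arrival under $s$. The induction hypothesis and Lemma~\ref{lem:comp}(ii) give
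\[ \tau_n(\delta_n(i,j))\le\tau_s(\delta_n(i,j))\le\tau_s(\delta(i,j)). \]
Since $(\lambda+\mu)\tau_s(i,j)=1+\mu\tau_s(i-1,j)+\lambda\tau_s(\delta(i,j))$, we obtain $\tau_{n+1}(i,j)\le\tau_s(i,j)$.
\end{proof}

Taking $s=s^+$ and $K=\infty$ shows that the algorithm always converges to $s^+$. A finite $K$ gives the following bound.

\begin{theorem}\label{th:slow} {\bf (Lower Bound)}
Let $\lambda=4$, $\mu=5$, $c=10$ and $d=1+\varepsilon$, with $0<\varepsilon<1$. Every equilibrium selects the busy queue in state $(13,7)$. However, $s_n$ selects the idle queue there for all
\[ n\le\frac1{1000\,\varepsilon}-13 . \]
\end{theorem}

\begin{proof}
Now $\theta=(1+\varepsilon)/2$. By Theorems~\ref{th:struct}(ii) and~\ref{th:ex}, every equilibrium is at most $\one\{i\ge2j\}$, which vanishes at $(13,7)$. Let $s$ be the second policy of Theorem~\ref{th:ex}. By \eqref{eq:D}, raising $\theta$ by $\varepsilon/2$ lowers $D_s(i,j)$ by at most $\varepsilon i/2$. So Lemma~\ref{lem:alg} applies with $K=1/(1000\varepsilon)$.
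\end{proof}

\section{Irrational Cost Ratio}
\label{sec:irr}

In Section~\ref{sec:rat} the second equilibrium was carried by a line through infinitely many lattice points. A line with irrational slope contains at most one, which suggests uniqueness for all irrational $\theta$. We show that this is right in the sense of measure and wrong in the sense of category.

\subsection{Critical Load}

We first compare equilibria at different loads.

\begin{lemma}\label{lem:load}
Fix $\theta\in(0,1)$ and $\rho<\rho'$. Suppose $s^+_\rho(x)=1$ and $s^-_{\rho'}(x)=0$ for some state $x$. Then $\theta$ is rational, and $G^-(\rho')\le M<G^+(\rho)$ for some integer $M$.
\end{lemma}

\begin{proof}
Suppose $s^+_\rho\le s^-_{\rho'}$ in all rows above $j$, and let $k_j$ be the threshold of $s^+_\rho$ in row $j$. By Lemma~\ref{lem:series}, $N(k_j,j+1)$ increases strictly if we keep the policy $s^+_\rho$ and raise the load to $\rho'$. By Lemma~\ref{lem:comp}(i), it does not decrease if we then replace the policy by $s^-_{\rho'}$. So $s^-_{\rho'}(k_j,j)=1$, and the inequality holds in row $j$ too.

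As the inequality fails at $x$, it must fail in arbitrarily high rows. By Theorem~\ref{th:env}, there are then states with arbitrarily large $i$ such that
\[ \theta\bigl(1-(\rho')^i\bigr)^2H^-(\rho')\le u(i,j)<\theta H^+(\rho). \]
Thus $H^-(\rho)<H^-(\rho')\le H^+(\rho)$, so $\theta$ is rational. On these states the integer $L=qu$ is bounded, and we let $M$ be a value that it takes infinitely often.
\end{proof}

Fix a state $x=(i_0,j_0)$ with $1\le j_0<i_0$. Let $J_x=(1-j_0/i_0,1)$, the set of $\theta\in(0,1)$ with $u(x)>0$.

\begin{lemma}\label{lem:R}
\begin{enumerate}
\item[i.] For irrational $\theta\in J_x$, the state $x$ is disputed at exactly one load $R_x(\theta)\in(0,1)$. Below this load $s^+(x)=0$, and above it $s^-(x)=1$. The function $R_x$ is non-decreasing.
\item[ii.] Suppose $R_x$ jumps at $\theta\in J_x$, that is, $\rho=R_x(\theta-)$ is smaller than $\rho'=R_x(\theta+)$. Then $\theta=1-p/q$ is rational, $G^+(\rho)$ is not an integer, and $\rho'-\rho\le C\rho^{p+q}$. One constant $C$ serves for all jumps in a compact subinterval of $J_x$.
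\end{enumerate}
\end{lemma}

\begin{proof}
i. As $\rho\downarrow0$ we have $H^+\to0$, so $s^+(x)=0$ for small $\rho$. For large $\rho$ we use $s^-\ge\one\{u<0\}$. The latter policy has thresholds $k_l=\lfloor l/\sigma\rfloor+1$, and $i_0\le k_{j_0+1}$. As $\rho\uparrow1$ we have $P(i,k)\to i/(k+1)$. So the limits of the terms in \eqref{eq:series} satisfy
\[
\pi_1+\cdots+\pi_m=i_0-k_{j_0+m}\pi_m=i_0-i_0\prod_{l=j_0+1}^{j_0+m}\frac{k_l}{k_l+1}.
\]
The product tends to zero, because $\sum1/k_l=\infty$. Hence $N_{s^-}(i_0,j_0+1)\to i_0$ and $D_{s^-}(x)\to i_0-j_0>0$ as $\rho\uparrow1$.

Thus $R_x(\theta)=\inf\{\rho:s^+_\rho(x)=1\}$ lies in $(0,1)$. By Lemma~\ref{lem:load}, $s^-(x)=1$ at all larger loads. By Lemma~\ref{lem:ext}(ii), $x$ is disputed at $R_x(\theta)$. Monotonicity follows from Theorem~\ref{th:struct}(ii).

ii. By Lemma~\ref{lem:ext}(ii), $x$ is disputed at both $(\rho,\theta)$ and $(\rho',\theta)$. So Lemma~\ref{lem:load} applies, and
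\[ M<G^+(\rho)<G^-(\rho)+1<G^-(\rho')+1\le M+1 . \]
Also $H^-(\rho')-H^-(\rho)<H^+(\rho)-H^-(\rho)<\rho^{p+q}$ by \eqref{eq:gap}. Finally, the first term in \eqref{eq:H} shows that $\partial H^-/\partial\rho$ is bounded away from zero on compact sets of parameters.
\end{proof}

By \eqref{eq:disp}, if $\theta$ is irrational and a state $x$ is disputed at load $\rho$, then $R_x(\theta)$ is defined and equals $\rho$. This leads to the uniqueness result.

\begin{theorem}\label{th:ae} {\bf (Almost Every Cost Ratio)}
For Lebesgue almost every $\theta\in(0,1)$, there is exactly one individually optimal policy at every load $\rho\in(0,1)$.
\end{theorem}

\begin{proof}
Two distinct individually optimal policies differ in infinitely many rows. So it suffices to fix $x$ and a compact interval $U\subset J_x$, and to show that for almost every $\theta\in U$ only finitely many states are disputed at $(R_x(\theta),\theta)$.

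Extend $R_x$ monotonically to the rationals. Put $r=\sup_UR_x<1$ and $\phi(\theta)=\theta H^+(R_x(\theta),\theta)$. The $m$th term of the series for $\phi$ is at most $r^m$, and $U$ splits into $O(m)$ intervals on each of which this term is monotone. So $\phi$ has bounded variation, and it is bounded and differentiable almost everywhere. Hence almost every $\theta\in U$ lies in one of the sets
\[ A_K=\{\theta\in U:\ |\phi(\theta')-\phi(\theta)|\le K|\theta'-\theta|\text{ for all }\theta'\in U\},\qquad K=1,2,\ldots \]
For $i\ge2K$, the set of $\theta\in A_K$ satisfying
\begin{equation}\label{eq:near}
|j-(1-\theta)i-\phi(\theta)|\le i^{-2}
\end{equation}
has diameter at most $4i^{-3}$. These diameters are summable over the states with $j<i$. By the Borel--Cantelli lemma, for almost every $\theta\in U$ only finitely many such states satisfy \eqref{eq:near}. But for irrational $\theta$, Theorem~\ref{th:env} shows that every state disputed at $(R_x(\theta),\theta)$ has $|u(i,j)-\phi(\theta)|\le2r^i\phi(\theta)$. This implies \eqref{eq:near} for large $i$, and $j<i$ by \eqref{eq:disp}.
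\end{proof}

\subsection{Exceptional Cost Ratios}

At its critical load the state $x$ might be disputed merely because of a tie. We show that for generic $\theta$ this does not happen. The first step is that a tie at $x$ pins down the decisions in many rows above $x$.

\begin{lemma}\label{lem:stab}
Let $Q=[\rho_a,\rho_b]\times[\theta_a,\theta_b]\subset(0,1)^2$ and $\sigma_b=1-\theta_b$. There is a constant $c_0>0$ with the following property. Let $s$ and $s'$ be pure equilibria at $(\rho,\theta)\in Q$ and $(\rho',\theta')\in Q$, both with a tie at $x$. If $n>j_0$ and
\[ |\rho-\rho'|+|\theta-\theta'|<\varepsilon_n:=c_0\,n^{-3}\rho_a^{\,n(1+1/\sigma_b)}, \]
then $s$ and $s'$ agree in rows $j_0+1,\ldots,n$.
\end{lemma}

\begin{proof}
Since $\varepsilon_n$ decreases, it suffices to bound the distance from below by $\varepsilon_n$ when $n$ is the first row above $j_0$ in which the thresholds differ. Say $k=k_n<k'_n$. As $x$ is disputed, Theorem~\ref{th:struct}(i) gives $i_0<k_{j_0+1}$. Let $\pi_m$ be the terms of \eqref{eq:series} for $N_s(i_0,j_0+1)$, viewed as functions of the load. Put $A=\sum_{m<n-j_0}\pi_m$ and $B=\pi_{n-j_0}$.

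Starting from $(i_0,j_0+1)$, the two policies act alike until an arrival finds state $(k,n)$. This happens before the busy queue empties with probability $B$. So the ties at $x$ read
\begin{align*}
u_\theta(x)/\theta&=A(\rho)+B(\rho)\bigl(1+N_s(k,n+1)\bigr),\\
u_{\theta'}(x)/\theta'&=A(\rho')+B(\rho')\,N_{s'}(k+1,n).
\end{align*}
Since $s(k,n)=1$, we have $N_s(k,n+1)\ge u_\theta(k,n)/\theta$. Since $s'(k,n)=0$, we have $N_{s'}(k,n+1)\le u_{\theta'}(k,n)/\theta'$, and Lemma~\ref{lem:comp}(ii) gives
\[ N_{s'}(k+1,n)\le1+u_{\theta'}(k,n)/\theta'-(1-\rho')^2 . \]
Hence the smooth function
\[ F(r,t)=A(r)+B(r)\bigl(1+u_t(k,n)/t\bigr)-u_t(x)/t \]
satisfies $F(\rho,\theta)\le0$ and $F(\rho',\theta')\ge(1-\rho_b)^2B(\rho')$.

Recall that $l<k_l\le l/\sigma_b+1$ and $i_0>j_0$. Dropping the denominators in $B$, we get
\[ B(\rho')\ge\rho_a^{\,n(1+1/\sigma_b)}\prod_{l=1}^\infty(1-\rho_b^{\,l}), \]
and the product is positive. Each $\pi_m$ occurring in $F$ is at most one and is a product of at most $n$ factors $P$, each with logarithmic derivative $O(n)$ on $[\rho_a,\rho_b]$. Also $u_t(k,n)/t$ and its derivative in $t$ are $O(n)$. So both partial derivatives of $F$ are $O(n^3)$ on $Q$, with constants depending only on $Q$ and $x$. The mean value theorem completes the proof.
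\end{proof}

Let $Z_x$ be the set of irrational $\theta\in J_x$ for which some pure equilibrium at $(R_x(\theta),\theta)$ has a tie at $x$.

\begin{lemma}\label{lem:nd}
The set $Z_x$ is nowhere dense.
\end{lemma}

\begin{proof}
Suppose $Z_x$ is dense in an open interval $U$ whose closure lies in $J_x$. Write $R=R_x$. For each $\theta\in Z_x$ choose a pure equilibrium $e_\theta$ at $(R(\theta),\theta)$ with a tie at $x$.

{\em Step 1: a change of decision requires a jump of $R$.} Let $\theta'<\theta''$ be points of $Z_x\cap U$, and let the box $Q$ contain $(R(\theta),\theta)$ for all irrational $\theta\in[\theta',\theta'']$. Suppose all jumps of $R$ in this interval are smaller than $\varepsilon_n/2$. By compactness, $R$ then varies by less than $\varepsilon_n/2$ on every sufficiently short subinterval. So we can pass from $\theta'$ to $\theta''$ through finitely many points of $Z_x$, with Lemma~\ref{lem:stab} applying to each consecutive pair. Consequently, if $e_{\theta'}$ and $e_{\theta''}$ differ in a row $n>j_0$, then $R$ has a jump of size at least $\varepsilon_n/2$ between $\theta'$ and $\theta''$.

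{\em Step 2: choice of a jump.} By Theorem~\ref{th:env}, equilibria at different values of $\theta$ differ in high rows. So $R$ jumps at some point $\theta_b=1-p/q$ of $U$. Put $\rho_b=R(\theta_b-)$ and $G=q\theta_bH^+(\rho_b,\theta_b)$. By Lemma~\ref{lem:R}(ii), $M<G<M+1$ for some integer $M$. Choose $\xi$ and $\rho_a$ with
\[ M+1-G<\xi<1,\qquad \rho_b^{1/\xi}<\rho_a<\rho_b . \]
Then choose $\theta_a<\theta_b$ in $U$ such that $R\ge\rho_a$ on $[\theta_a,\theta_b)$. From now on $\varepsilon_n$ refers to the box $[\rho_a,\rho_b]\times[\theta_a,\theta_b]$, for which $\sigma_b=p/q$.

{\em Step 3: a change of decision close to $\theta_b$.} Let $y=(i,n)$ run through the states with $qn-pi=M+1$, with $n\to\infty$. Pick $\theta'\in Z_x$, depending on $n$, such that
\[ \xi-1/n<qi\,(\theta_b-\theta')<\xi . \]
Then $qu_{\theta'}(y)\to M+1-\xi<G$. Since $1-\theta'$ tends to $p/q$ from above, $\lfloor m/(1-\theta')\rfloor+1\to\lceil mq/p\rceil$ for every $m$. Hence
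\[ q\theta'\bigl(1-R(\theta')^i\bigr)^2H^-(R(\theta'),\theta')\longrightarrow G , \]
and Theorem~\ref{th:env} gives $e_{\theta'}(y)=1$ for large $n$. At $(\rho_b,\theta_b)$, however, $qu(y)=M+1>G$, so $s^+(y)=0$. By Lemma~\ref{lem:ext}(ii), $e_{\theta''}(y)=0$ for some $\theta''\in Z_x\cap(\theta',\theta_b)$.

{\em Step 4: the available jumps are too small.} By Step 1, $R$ has a jump of size at least $\varepsilon_n/2$ at some point of $(\theta',\theta_b)$. This point is rational, say $1-p'/q'$ in lowest terms. From
\[ \frac1{qq'}\le\frac{p'}{q'}-\frac pq<\frac{\xi}{qi} \]
we get $q'>i/\xi$. Therefore $p'+q'>(1+p/q)\,i/\xi=n(1+q/p)/\xi-O(1)$. By Lemma~\ref{lem:R}(ii), the jump is $O\bigl(\rho_b^{\,n(1+q/p)/\xi}\bigr)$. This is $o(\varepsilon_n)$, because $\rho_b^{1/\xi}<\rho_a$. We have reached a contradiction.
\end{proof}

We can now show that Theorem~\ref{th:ae} does not extend to all irrational cost ratios. A set is called {\em residual} if its complement is a countable union of nowhere dense sets. By Baire's theorem, such a set is uncountable in every interval.

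\begin{theorem}\label{th:baire} {\bf (Generic Cost Ratio)}
There is a residual set of irrational $\theta\in(0,1)$ with the following property. For every state $(i,j)$ with $(1-\theta)i<j<i$, there is a load at which two strict equilibria select different queues in $(i,j)$. These loads are dense in $(0,1)$.
\end{theorem}

\begin{proof}
Let $\theta$ be irrational and outside all the sets $Z_x$. By Lemma~\ref{lem:nd}, these $\theta$ form a residual set. If a pure equilibrium at some load $\rho$ had a tie at a state $x$, then $x$ would be disputed, so that $\rho=R_x(\theta)$ and $\theta\in Z_x$. Hence $s^-$ and $s^+$ are strict at every load. At the load $R_x(\theta)$ they differ in $x$.

For density, let $\rho<\rho'$, and take a compact interval $I$ of positive length in $(\theta H^+(\rho),\theta H^-(\rho'))$. As $\sigma$ is irrational, there are states $x$ in arbitrarily high rows with $u(x)\in I$. For a sufficiently high one, Theorem~\ref{th:env} gives $s^+_\rho(x)=0$ and $s^-_{\rho'}(x)=1$. So $\rho\le R_x(\theta)\le\rho'$.
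\end{proof}

By \eqref{eq:disp}, the range of states in this theorem cannot be enlarged.

\section{Numerical Example and Conclusions}
\label{sec:num}

The numerical example in \cite{AKLL} has
\[ \lambda=0.3,\quad\mu=0.7,\quad c=6,\quad d=1 . \]
Here $\rho=3/7$ and $\sigma=17/24$. Since $\lceil m/\sigma\rceil\ge m+1$, we have $G^+\le7\rho^3/(1-\rho^2)=27/40<1$. So Theorem~\ref{th:env} decides every state. The equilibrium is unique and exactly linear: a customer joins the idle queue if and only if $24j\le17i$.

Uniqueness at these parameters agrees with Theorem~\ref{th:struct}, which leaves at most countably many exceptional cost ratios at each load. The exceptions nevertheless occur at round parameter values, as in Theorem~\ref{th:ex}. There the two equilibria are strict, so no tie-breaking rule removes one of them. Their effect is also felt at nearby parameters. With $d=1+10^{-k}$ in that example, the iterative algorithm keeps a non-equilibrium decision in state $(13,7)$ up to step $10^{k-3}-13$ at least. The equilibria are always close to each other, however, since they differ in at most one state per row.

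Some questions remain open. For rational $\theta$ there are at most two individually optimal policies, but we do not know whether an irrational $\theta$ can have three. Theorem~\ref{th:baire} gives no explicit irrational example. Theorem~\ref{th:slow} concerns one algorithm, and we do not know whether the equilibrium decision in a given state can be computed in polynomial time by another method. Finally, our comparisons use a common exponential service rate and only two queues, so other polling systems would require new arguments.

\end{document}
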